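# Wide Tensor Networks as Gaussian Processes, One Bond at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior on the nodes of a matrix product state induces a prior on functions. Guo and Draper asserted that this prior becomes a Gaussian process when the number of nodes, or a single bond dimension, tends to infinity. As printed, both assertions are false. We give a short proof of the corrected theorem: for centred priors with bounded kurtosis, the limit is Gaussian whenever the sum of the reciprocal bond dimensions, with the largest term omitted, tends to zero. For Gaussian priors this condition is also necessary, under any normalization. The proof repeats one step, in which two adjacent nodes are replaced by one Gaussian node at a cost that depends on no dimension except that of the bond between them. The nodes need not be identically distributed, their number may grow, and the bonds may grow at unrelated rates. With a fixed number of nodes, finite variance suffices. We also derive the limits of two hybrid tensor neural networks.

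## 1 Introduction

A neural network with one hidden layer and random weights approaches a Gaussian process (GP) as the layer widens, because its response is a sum of many independent terms (Neal, 1996). Deep networks behave in the same way, although the proofs take more work when the layers grow together (Matthews et al., 2018; Hanin, 2021). Guo and Draper (2021a) proposed the analogue for matrix product states (MPS). Their main result, Theorem 2 of that paper, asserts a GP limit as the number of independent nodes grows, provided that some bond has dimension at least two. A note to it asserts the same limit when one bond dimension grows. Their argument treats the terms of the contraction as independent, but these terms share factors, and Section 4 gives counterexamples to both assertions. **The theorem therefore cannot be proved as printed.** We prove its conclusion under a growth condition which, for Gaussian priors, cannot be weakened.

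The closest earlier results keep the number of nodes fixed. Guo and Draper (2021b) treat Gaussian nodes by induction along the chain, sending the bonds to infinity one after another. Wesel and Batselier (2025) treat open chains with i.i.d. fibres by successive limits, and address simultaneous growth separately. The sum of reciprocal dimensions is known to govern long products of random matrices (Hanin and Nica, 2018). For a Gaussian MPS, the ratio of length to bond dimension governs the fourth moments (Rakhshan and Rabusseau, 2020; Camaño et al., 2026). Wang, Liu and Yu (2026) obtain GP limits for a different model, observables of Haar-random MPS.

Our proof is a replacement argument in the manner of Lindeberg (1922). Contracting one bond at a time already appears in the sequential proofs, and Li and Woodruff (2021) compare a product of Gaussian matrices with a single Gaussian matrix. The simplification here is to condition on everything except two adjacent nodes. The response is then a *scalar* sum of independent terms, and the rest of the network drops out of the error bound. No vector-valued limit is propagated along the chain, no random covariance matrix is tracked, and no limits are interchanged. One argument covers sequential limits, joint limits and a growing number of nodes, for both rings and open chains.

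## 2 Preliminaries: Gaussian Approximation across One Bond

### 2.1 Basic Facts

Convergence of processes means convergence of finite-dimensional distributions. We write $g$ for a standard normal variable independent of everything else, $\|\cdot\|$ for the Euclidean or Frobenius norm, and

$$\rho(X,Y)=\sup_t|P(X\le t)-P(Y\le t)|$$

for the Kolmogorov distance. It is unchanged when both variables are multiplied by the same positive constant. By averaging, a uniform bound on the distance between conditional laws also bounds the distance between the laws.

We use the classical Berry–Esseen inequality. If $Y_j$ are independent and centred with $\sum_j EY_j^2=1$, then

$$\rho\Big(\sum_jY_j,\ g\Big)\le\sum_jE|Y_j|^3. \tag{1}$$

The constant $1$ is admissible by van Beek (1972).

Fix $\kappa\ge3$. Call a random vector $\xi$ **$\kappa$-regular** if it has mean zero, identity covariance, and $E\langle m,\xi\rangle^4\le\kappa\|m\|^4$ for all $m$. Standard Gaussian vectors are $\kappa$-regular. So is any concatenation of independent $\kappa$-regular vectors, because independent centred variables satisfy

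$$E\Big(\sum_jY_j\Big)^4=\sum_jEY_j^4+3\sum_{j\ne k}EY_j^2\,EY_k^2 .$$

### 2.2 Two Nodes Joined by One Bond

**Lemma 1.** *Let $\xi_1,\eta_1,\dots,\xi_D,\eta_D$ be independent $\kappa$-regular vectors, let $M$ be a deterministic matrix of matching size, and put $X=D^{-1/2}\sum_{\beta=1}^D\xi_\beta^{T}M\eta_\beta$.*

*(i) We have $\rho(X,\|M\|g)\le\kappa^{3/2}/\sqrt D$.*

*(ii) If the $\xi_\beta$ are standard Gaussian, then $\rho(X,\|M\|g)\le5\kappa/D$.*

The proof is in Appendix A. Neither bound depends on $M$ or on its size. Part (ii) uses the known principle that a Gaussian scale mixture is Gaussian up to the variance of its mixing variable (Bobkov, Chistyakov and Götze, 2017; see also Favaro et al., 2023). We prove the form that we need.

## 3 Infinite Limits of Tensor Networks

### 3.1 Set-up

An MPS has nodes $A_1,\dots,A_n$, with $n\ge2$. Node $A_i$ consists of $d_i$ real matrices $A_i^s$ of size $D_i\times D_{i+1}$, where $D_{n+1}=D_1$. The normalized contraction and the response are

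$$T^{s_1\cdots s_n}=\frac{\operatorname{tr}(A_1^{s_1}\cdots A_n^{s_n})}{\sqrt{D_1\cdots D_n}},\qquad \psi(x)=\langle T,\Phi(x)\rangle,\qquad \Phi(x)=\phi_1(x)\otimes\cdots\otimes\phi_n(x).$$

Relabel the ring cyclically so that $D_1$ is a smallest bond dimension. An open chain is the case $D_1=1$. Define

$$\varepsilon=\sum_{i=2}^n\frac1{D_i},\qquad \Delta=\sup_v\ \rho\big(\langle T,v\rangle,\ \|v\|g\big).$$

The *fibres* of the network are the vectors $(A^s_{i,\alpha\beta})_{s\le d_i}$. We assume that they are independent and centred, with identity covariance. Other variances or fibre covariances can be absorbed into $\phi_i$. Independent standardized entries with fourth moments at most $\kappa$ give $\kappa$-regular fibres. The monomials in the expansion of the traces are orthonormal, so

$$E\langle T,v\rangle^2=\|v\|^2. \tag{2}$$

All limits are taken along a sequence of networks. Unless stated otherwise, $n$, the dimensions, the priors and the feature maps may all vary along the sequence, while $\kappa$ stays fixed.

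### 3.2 Pure Tensor Networks

#### 3.2.1 Theory

**Theorem 1.**

*(a) If all fibres are $\kappa$-regular, then*

$$\Delta\le\frac{\kappa^{3/2}}{\sqrt{D_2}}+5\kappa\sum_{i=3}^n\frac1{D_i}\le\kappa^{3/2}\sqrt\varepsilon+5\kappa\varepsilon .$$

*(b) Suppose instead that $n$ is fixed, and that the entries (or the fibres) of node $i$ are i.i.d. with a fixed law, which may depend on $i$. Then $\varepsilon\to0$ implies $\Delta\to0$, with no assumption on moments above the second.*

*In either case, if $\varepsilon\to0$ and $\langle\Phi(x),\Phi(x')\rangle\to\Sigma(x,x')$ for all $x,x'$, then $\psi$ converges to $\mathcal{GP}(0,\Sigma)$.*

The proof is in Appendix B.1. Lemma 1 lets us replace the first two nodes by one Gaussian node, and the result is again an MPS. After $n-1$ replacements only one Gaussian node remains.

Part (i) of the lemma alone gives $\Delta\le\kappa^{3/2}\sum_{i\ge2}D_i^{-1/2}$. This is all that is needed for fixed $n$, whether the bonds grow jointly or in succession, and hence for the MPS limits of Guo and Draper (2021b) and Wesel and Batselier (2025). Part (ii) serves only to reach the exact threshold when $n$ grows.

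#### 3.2.2 Discussion of the Growth Condition

**Theorem 2.** *Let all entries be independent standard Gaussians, and let $\Phi(x)\ne0$. There are constants $\gamma,\gamma'$, depending on the network, for which $\gamma\psi(x)+\gamma'$ converges in law to $\mathcal N(0,1)$ if and only if $\varepsilon\to0$.*

The proof is in Appendix B.2, and Theorem 1 does not depend on it. For Gaussian priors, Theorem 1 thus covers every regime in which a nondegenerate GP limit exists. When all bonds have dimension $D$, the condition is $n/D\to0$.

### 3.3 Hybrid Tensor Neural Networks

Guo and Draper (2021a) also consider two combinations of an MPS with a neural layer. For both we need only $\Delta\to0$, which either part of Theorem 1 supplies.

#### 3.3.1 Neural Kernel Tensor Networks

**Theorem 3.** *Let $\Phi$ be random and independent of the nodes. If $\Delta\to0$ and $\langle\Phi(x),\Phi(x')\rangle$ converges in probability to a deterministic $\Sigma(x,x')$ for all $x,x'$, then $\psi$ converges to $\mathcal{GP}(0,\Sigma)$.*

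*In particular, let $\phi_i^s(x)=d^{-1/2}a(w_{is}\cdot x)$ for $s\le d$, where the $w_{is}$ are i.i.d. copies of $w$ and $E\,a(w\cdot x)^2<\infty$ for all $x$. If $n$ is fixed, $d\to\infty$ and $\Delta\to0$, the conclusion holds with*

$$\Sigma(x,x')=\big(E[a(w\cdot x)a(w\cdot x')]\big)^n .$$

The proof is in Appendix B.3.

#### 3.3.2 Neural Networks with an MPS Hidden Layer

Give one node an extra index $l\le L$, and regard it as part of that node's physical index. Set

$$\psi^l(x)=\langle T,e_l\otimes\Phi(x)\rangle,\qquad f(x)=b+\frac1{\sqrt L}\sum_{l=1}^Lw_l\,a(\psi^l(x)).$$

Here $\Phi$ is deterministic, $b\sim\mathcal N(0,\sigma_b^2)$, and the $w_l$ are $\kappa$-regular scalars. The bias, the weights and the nodes are all independent.

**Theorem 4.** *Suppose that the node carrying $l$ has i.i.d. entries, and that $a$ is continuous with at most linear growth. If $\Delta\to0$, $L\to\infty$ and $\langle\Phi(x),\Phi(x')\rangle\to\Sigma(x,x')$, then $f$ converges to the centred GP with covariance*

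$$\sigma_b^2+E\big[a(\Psi(x))\,a(\Psi(x'))\big],\qquad \Psi\sim\mathcal{GP}(0,\Sigma).$$

This covers the sigmoid, tanh and ReLU activations, with no relation required between $L$ and the bond dimensions. The proof is in Appendix B.4.

## 4 Examples

In the first three examples we use the feature map $\phi_i(x)=(x_i,1-x_i)$ of Guo and Draper at $x=(1,\dots,1)$. It selects the first matrix of each node.

**Many nodes do not suffice.** Take independent uniform signs as entries, $D_2=2$, and every other $D_i=1$. This meets the hypotheses of their Theorem 2. The unnormalized response is a random sign times a sum of two independent signs. For every $n$ it takes the values $-2,0,2$ with probabilities $\frac14,\frac12,\frac14$. The failure is not special to signs or to thin bonds. By Theorem 2 above, Gaussian nodes with any fixed bond dimension have no nondegenerate Gaussian limit as $n\to\infty$.

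**One large bond does not suffice.** Take Gaussian entries, $n=3$, $D_1=D_2=1$ and $D_3\to\infty$. The first node factors out, and $\psi(x)$ converges to a product of two independent standard normals. This product has variance $1$ and fourth moment $9$.

**Centring cannot simply be dropped.** Take $n=4$ and all $D_i=D$. Let nodes 1 and 3 have all entries equal to $1$, and let nodes 2 and 4 be standard Gaussian. Then

$$\psi(x)=\big(D^{-1}\mathbf 1^TA_2^1\mathbf 1\big)\big(D^{-1}\mathbf 1^TA_4^1\mathbf 1\big)$$

is a product of two independent standard normals for every $D$.

**A limit with infinitely many nodes.** For $x\in\ell^2$ take $\phi_i(x)=(1,x_i)$. Use $\kappa$-regular fibres and all $D_i=D$, and let $n\to\infty$ with $n/D\to0$. Theorem 1 gives the centred GP with covariance $\prod_{i\ge1}(1+x_ix_i')$.

## 5 Conclusion

The Gaussian limit of an MPS comes from its bond dimensions, and adding nodes at a fixed bond dimension does not produce it. Merging adjacent nodes reduces the limit theorem to one scalar estimate per bond. The errors add, and for Gaussian priors their bound tends to zero exactly when a nondegenerate Gaussian limit is possible. Both hybrid limits follow from the pure one.

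## A. One Bond: Proof of Lemma 1

The case $M=0$ is trivial, so by scaling assume $\|M\|=1$. Let $m_j$ be the rows of $M$. Then $E\|M\eta_\beta\|^2=1$, and Cauchy–Schwarz gives

$$E\|M\eta_\beta\|^4=\sum_{j,k}E\big[\langle m_j,\eta_\beta\rangle^2\langle m_k,\eta_\beta\rangle^2\big]\le\kappa\sum_{j,k}\|m_j\|^2\|m_k\|^2=\kappa .$$

**(i)** The variables $\xi_\beta^TM\eta_\beta$ are independent and centred, with variance $1$ and fourth moment at most $\kappa E\|M\eta_\beta\|^4\le\kappa^2$. Their third absolute moments are therefore at most $\kappa^{3/2}$, and (1) gives the claim.

**(ii)** Given the $\eta_\beta$, the variable $X$ is centred normal with variance $V=D^{-1}\sum_\beta\|M\eta_\beta\|^2$. Here $EV=1$ and $\operatorname{Var}V\le\kappa/D$. Fix $t$ and put $h(u)=P(\sqrt u\,g\le t)$. With $p$ the standard normal density and $z=t/\sqrt u$,

$$h'(u)=-\frac{z\,p(z)}{2u},\qquad h''(u)=\frac{(3z-z^3)\,p(z)}{4u^2}\qquad(u>0).$$

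The numbers $zp(z)$ and $z^3p(z)$ have the same sign, and their absolute values are at most $\frac14$ and $\frac12$. Hence $|h'(1)|\le\frac18$, and $|h''|\le1$ on $[\frac12,\infty)$. It follows that

$$|h(u)-h(1)-h'(1)(u-1)|\le5(u-1)^2\qquad(u\ge0).$$

For $u\ge\frac12$ this is Taylor's theorem, and for $u<\frac12$ the left side is at most $\frac98$. Substituting $u=V$ and taking expectations gives $|P(X\le t)-P(g\le t)|\le5\kappa/D$. ∎

## B. Wide Tensor Networks

### B.1 Proof of Theorem 1

**(a)** Fix $v$. For each value $\beta$ of the bond between the first two nodes, collect the entries attached to it:

$$\xi_\beta=\big(A^{s_1}_{1,\alpha\beta}\big)_{\alpha,s_1},\qquad \eta_\beta=\big(A^{s_2}_{2,\beta\alpha'}\big)_{\alpha',s_2}.$$

These vectors are concatenations of disjoint sets of fibres, so they are independent and $\kappa$-regular. Collect the rest of the network in the matrix

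$$M_{(\alpha,s_1),(\alpha',s_2)}=\Big(\prod_{i\ne2}D_i\Big)^{-1/2}\sum_{s_3,\dots,s_n}v_{s_1\cdots s_n}\big(A_3^{s_3}\cdots A_n^{s_n}\big)_{\alpha'\alpha},$$

where the matrix product is the identity if $n=2$. Then $M$ is independent of the first two nodes, and

$$\langle T,v\rangle=D_2^{-1/2}\sum_\beta\xi_\beta^TM\eta_\beta .$$

Let $G$ be an independent standard Gaussian matrix of the same size as $M$. Given $M$, the variable $\langle G,M\rangle$ has law $\mathcal N(0,\|M\|^2)$. Applying Lemma 1 conditionally on $M$ gives

$$\rho\big(\langle T,v\rangle,\langle G,M\rangle\big)\le\begin{cases}\kappa^{3/2}/\sqrt{D_2}&\text{always},\\ 5\kappa/D_2&\text{if }A_1\text{ is standard Gaussian.}\end{cases}$$

Now read $G$ as a node with bond indices $\alpha,\alpha'$ and physical index $(s_1,s_2)$. Then $\langle G,M\rangle=\langle T',v\rangle$, where $T'$ is the normalized contraction of $G,A_3,\dots,A_n$. This network has one node fewer, and its first node is Gaussian. Repeating the step removes the bonds $D_3,\dots,D_n$ at costs $5\kappa/D_3,\dots,5\kappa/D_n$.

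At the end a single standard Gaussian node $H$ remains. Its normalized contraction has entries $D_1^{-1/2}\operatorname{tr}H^{s_1\cdots s_n}$, which are independent standard normals. Its inner product with $v$ therefore has the law of $\|v\|g$. The triangle inequality proves (a).

**(b)** Fix $\delta>0$, and let $\zeta$ be an entry (or fibre) of node $i$. Truncating at a high level and standardizing gives a bounded function $\tilde\zeta$ of $\zeta$ with mean zero, identity covariance and $E\|\zeta-\tilde\zeta\|^2\le\delta^2$. Make this substitution throughout the network, one node at a time, and call the resulting contraction $\tilde T$.

Let $\|v\|=1$. As a function of the node being replaced, the inner product with $v$ is $\sum_j\langle m_j,\zeta_j\rangle$. The $m_j$ are independent of that node, and $\sum_jE\|m_j\|^2=1$ by (2). Each replacement thus changes the inner product by at most $\delta$ in $L^2$, so $E\langle T-\tilde T,v\rangle^2\le n^2\delta^2$. Chebyshev's inequality at level $\sqrt\delta$, and the bound $1$ on the normal density, give

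$$\Delta\le\tilde\Delta+n^2\delta+\sqrt\delta ,$$

where $\tilde\Delta$ is the distance for $\tilde T$. For fixed $\delta$, part (a) gives $\tilde\Delta\to0$. Letting $\delta\to0$ proves (b).

**The process limit.** For inputs $x_j$ and real $c_j$, we have $\sum_jc_j\psi(x_j)=\langle T,v\rangle$ with $v=\sum_jc_j\Phi(x_j)$. This variable is within distance $\Delta\to0$ of $\|v\|g$, and $\|v\|^2\to\sum_{j,k}c_jc_k\Sigma(x_j,x_k)$. The Cramér–Wold device completes the proof. ∎

### B.2 Proof of Theorem 2

Sufficiency is Theorem 1(a), with $\gamma=1/\|\Phi(x)\|$ and $\gamma'=0$.

For necessity, note that $\psi(x)$ is a constant multiple of $\operatorname{tr}(Z_1\cdots Z_n)$, where the $Z_i$ are independent standard Gaussian $D_i\times D_{i+1}$ matrices. By symmetry, $\gamma'$ is a median of $\gamma\psi(x)+\gamma'$, so $\gamma'\to0$. Hence $W=\gamma\psi(x)$ converges in law to $g$.

*Freezing part of the ring.* Given $Z_2,\dots,Z_n$, the variable $W$ is centred normal with some variance $S$. Convergence of characteristic functions gives $Ee^{-\lambda S}\to e^{-\lambda}$ for all $\lambda\ge0$, so $E(e^{-S}-e^{-1})^2\to0$.

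Put $u_i=1/D_i$, and let $m\le n$ be maximal with $r=u_2+\dots+u_m\le3$. Set $M=Z_{m+1}\cdots Z_n$, with $M=I_{D_1}$ if $m=n$. Since $M\neq0$ almost surely, in each network we can fix a nonzero value of $M$ at which the conditional expectation of $(e^{-S}-e^{-1})^2$ is at most the unconditional one. With $M$ so fixed, $S$ still tends to $1$ in probability, and so $W$ still tends to $g$ in law. Moreover $W=cY$, where $c$ is deterministic and

$$Y=\frac{\operatorname{tr}(Z_1\cdots Z_mM)}{\|M\|\sqrt{D_2\cdots D_m}} .$$

*Moments of $Y$.* We use the standard pairing expansion; compare the fourth-moment calculations of Camaño et al. (2026). Wick's formula, applied to each $Z_i$, gives

$$EY^{2k}=\sum_{\pi_1,\dots,\pi_m}\omega_1(\pi_m,\pi_1)\prod_{i=2}^m\omega_i(\pi_{i-1},\pi_i),$$

where each $\pi_i$ runs over the pairings of $2k$ points. If the union of $\pi$ and $\pi'$ has cycles of lengths $2k_1,\dots,2k_\ell$, summing over the bond indices gives

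$$\omega_i(\pi,\pi')=u_i^{\,k-\ell}\quad(i\ge2),\qquad \omega_1(\pi,\pi')=\|M\|^{-2k}\prod_{j=1}^\ell\operatorname{tr}\big((M^TM)^{k_j}\big).$$

All these weights lie in $[0,1]$ and equal $1$ when $\pi=\pi'$. When $\pi\ne\pi'$ and $i\ge2$ we have $\omega_i\le u_i$, with equality if $k=2$. Two points have one pairing and six points have fifteen, so

$$EY^2=1,\qquad EY^6\le15\prod_{i=2}^m(1+14u_i)\le15e^{42}.$$

By the Paley–Zygmund inequality, $P(|Y|>\frac12)$ is bounded away from zero. Since $W=cY$ is tight, $c$ is bounded. Thus $W$ has bounded sixth moments, which gives $c^2=EW^2\to1$ and $EW^4\to3$. Therefore $EY^4\to3$.

*A lower bound.* Four points have three pairings, and the constant assignments contribute $3$ to $EY^4$. For any two bonds of the ring, six assignments change pairing at exactly those bonds. If $m<n$, then $r>2$, and

$$EY^4\ge3+6\sum_{2\le i<j\le m}u_iu_j\ge3+3(r^2-r)>9 .$$

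Hence eventually $m=n$. Then $M=I_{D_1}$, so $\omega_1=u_1$ for distinct pairings. Since $u_1\ge u_j$ for all $j$,

$$EY^4\ge3+6\sum_{1\le i<j\le n}u_iu_j\ge3+3\varepsilon^2 .$$

It follows that $\varepsilon\to0$. ∎

### B.3 Proof of Theorem 3

Let $v=\sum_jc_j\Phi(x_j)$. Since $\Delta$ is uniform in $v$, conditioning on $\Phi$ gives $\rho(\langle T,v\rangle,\|v\|g)\le\Delta$. Also $\|v\|^2\to\sum_{j,k}c_jc_k\Sigma(x_j,x_k)$ in probability. Slutsky's theorem and the Cramér–Wold device give the first claim.

For the neural kernel,

$$\langle\Phi(x),\Phi(x')\rangle=\prod_{i=1}^n\frac1d\sum_{s=1}^da(w_{is}\cdot x)\,a(w_{is}\cdot x'),$$

and the law of large numbers applies to each of the $n$ factors. ∎

### B.4 Proof of Theorem 4

As in Matthews et al. (2018), we use the exchangeability of the hidden units. Fix inputs $x_j$ and real $c_j$, and put

$$U_l=\sum_jc_j\,a(\psi^l(x_j)),\qquad U=\sum_jc_j\,a(\Psi(x_j)),\qquad Q=\frac1L\sum_{l=1}^LU_l^2 .$$

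The features $e_1\otimes\Phi(x)$ and $e_2\otimes\Phi(x')$ are orthogonal. As $\Delta\to0$, the pair $(\psi^1,\psi^2)$ converges to two independent copies of $\Psi$. Hence $(U_1,U_2)$ converges to two independent copies of $U$.

The nonnegative variables $\psi^1(x_j)^2$ converge in law, and by (2) their means converge to the mean of the limit. They are therefore uniformly integrable. By the linear growth of $a$, so is $U_1^2$.

For fixed $R$, exchangeability shows that $L^{-1}\sum_l\min(U_l^2,R)$ has mean tending to $E\min(U^2,R)$ and variance tending to zero. Uniform integrability removes the cutoff, so $Q\to q=EU^2$ in $L^1$. It also gives, for every $\delta>0$,

$$P\Big(\max_lU_l^2>\delta L\Big)\le\delta^{-1}E\big[U_1^2;\ U_1^2>\delta L\big]\to0 .$$

If $q=0$, then $L^{-1/2}\sum_lw_lU_l\to0$ in $L^2$. If $q>0$, condition on the nodes. On the event $Q>0$, inequality (1) bounds the conditional distance of this sum from $\mathcal N(0,Q)$ by $\kappa^{3/4}\max_l|U_l|/\sqrt{LQ}$, which tends to zero in probability. In both cases the sum converges in law to $\mathcal N(0,q)$. Adding the independent term $b\sum_jc_j$ and applying the Cramér–Wold device completes the proof. ∎
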